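# A square-root law for nonparametric regression that is additive on an unknown smooth convex region

Claude

*Autonomous unpublished manuscript*

**AMS subject classifications:** 62G08, 62C20, 52A20

**Keywords:** Multiple nonparametric regression; Local additivity; Minimax rate; Convex region; Curse of dimensionality

## Abstract

A regression function of $p$ variables may be additive on only part of its domain, and that part is seldom known. We determine, up to logarithmic factors, the minimax integrated squared error on such an unknown region for two classes of regions. The design density is bounded above and below, the errors are sub-Gaussian, the additive components have Hölder smoothness $s\ge1/2$, and the whole function has smoothness $t\in[0,s]$. Put $N=n^{(p-1)/(4t+p+1)}$.

For interior regions that are unions of balls of a fixed small radius, the rate is $n^{-2s/(2s+1)}+N/n$, whose exponent tends to zero as $p$ grows. For interior convex regions with curvatures in a fixed, sufficiently wide positive range, it is $n^{-2s/(2s+1)}+\sqrt N/n$, which is $O(n^{-1/2})$ in every fixed dimension. When $s=t=2$, not knowing such a convex region costs no power of $n$ if and only if $p\le7$.

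One estimator attains these rates on all such regions at once, together with the usual rates for the globally additive and the full model. A second estimator attains $n^{-1/2}$, up to logarithms, on every convex region of additivity, and this exponent cannot be improved uniformly in $p$. Both estimators use the parameters of the model and exhaustive search.

## 1. Introduction

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent observations from

$$Y=r(X)+\varepsilon,\qquad X\in Q=[-1,1]^p,\quad p\ge2. \tag{1.1}$$

If $r$ has two bounded derivatives, the best rate in squared error is $n^{-4/(4+p)}$ [16]. It improves to $n^{-4/5}$ when $r$ is additive [17]. Between these two models lies local additivity:

$$r(x)=a_1(x_1)+\dots+a_p(x_p)\qquad\text{for }x\in A, \tag{1.2}$$

where the region $A$ is unknown. The same function may satisfy (1.2) on many regions, with different components.

Lin, Song and Liu [12], building on [13,18], aimed at an estimator that switches by itself to an additive fit wherever (1.2) holds exactly or approximately, while keeping the full-model rate. They obtained rates for the full model and for the globally additive model, but none for (1.2). This leaves the question behind their proposal open. How small can $\int_A(\hat r-r)^2$ be when $\hat r$ does not know $A$, and does local additivity remove the curse of dimensionality on $A$?

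The difficulty lies at the boundary of $A$. If $r$ has smoothness $t$, the data can resolve a smooth boundary into about

$$N=n^{(p-1)/(4t+p+1)} \tag{1.3}$$

patches, and each wrongly assigned patch costs about $1/n$. One therefore expects a price of $N/n$. Convexity does not appear to help: for $t=0$ we have $N/n=n^{-2/(p+1)}$, the minimax rate for recovering a convex set from noisy data [4].

We show that this expectation is right for general smooth regions and wrong for convex ones. Under conditions (C1)–(C3) of Section 2.4, and up to logarithmic factors, the results are as follows.

1. On interior regions that are unions of balls of a fixed small radius, the minimax rate is the additive rate plus $N/n$.
2. On interior convex regions with curvatures in a fixed, sufficiently wide positive range, it is the additive rate plus $\sqrt N/n$. The price is then smaller than $n^{-1/2}$ for every $p$.
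3. One estimator attains both rates on all regions simultaneously. It tolerates approximate additivity, and it also attains the globally additive rate and the full-model rate.
4. With no condition on the boundary, the rate $n^{-1/2}$ is attainable on all convex regions of additivity simultaneously, even if $r$ is merely bounded elsewhere.

The square root arises as follows. Two convex sets carrying additive fits that both agree with the data can contradict each other on only about one patch. Award the $N$ doubtful patches greedily, each time to the convex set that claims most of those remaining. After $k$ rounds, a given region has lost about $k$ patches to its rivals and has at most $N/k$ still unassigned. The two counts balance at $k=\sqrt N$. A configuration of $2\sqrt N$ smooth convex bodies shows that no estimator does better.

Section 2 reviews earlier work, defines the estimators and states the theorems. Section 3 discusses their constants and their computation. Section 4 develops the geometric tools, and the theorems are proved in the Appendix.

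## 2. Greedy local additive estimation

### 2.1. Brief reviews

Studer, Seifert and Gasser [18] penalized the nonadditive part of a local linear fit. Park and Seifert [13] fitted an additive model in a moving window. For $p\le8$ they obtained the pointwise rate $n^{-8/(9+p)}$, off the borders of the sets where mixed second derivatives vanish. Lin, Song and Liu [12] combined this estimator with the local linear one. Goldenshluger and Lepski [8] proved structural adaptation for structures that hold on the whole domain. None of these works gives the minimax risk on an unknown subregion.

The requirement that one predictor be accurate on many subsets also appears in multi-group learning. Tosh and Hsu [20] used decision lists and sleeping experts for this purpose, and fast rates are studied further in [1,19]. Their simultaneous bounds grow with the log-cardinality or the VC dimension of the family of subsets. Both are infinite for our families, and our argument never takes a union bound over regions.

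Several devices below are borrowed. Decision lists over subsets are used in [20], and our ordering is that of greedy set covering [9]. Testing residual means on many sets follows the multiresolution idea of [6], and accuracy levels are combined in the spirit of Lepski's method [11]. The difference identity (4.1) is classical for ridge functions [14]. The net in Lemma 5(2) adapts the construction of [3,7]. The crossing pattern in the lower bound was suggested by Chazelle's polyhedron [5].

### 2.2. Greedy local additive estimator

**Notation.** Write $d=p-1$, $|E|$ for volume, and $\|g\|_A^2=\int_Ag^2$. For $v>0$, let $\mathcal H^v(L)$ consist of the functions whose derivatives up to order $k=\lceil v\rceil-1$ are bounded by $L$, with those of order $k$ being $(v-k)$-Hölder with constant $L$. Let $\mathcal H^0(L)$ consist of the measurable functions bounded by $L$. Set

$$\mathcal A=\Big\{\sum_ja_j(x_j):a_j\in\mathcal H^s(L)\text{ on }[-1,1]\Big\},\qquad \eta(A)=\min_{a\in\mathcal A}\sup_A|r-a|.$$

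Thus $\eta(A)$ measures the nonadditivity of $r$ on $A$. By [10], $\mathcal A$ has a sup-norm $\alpha$-net $\mathcal N_\alpha\subset\mathcal A$ with $\log\#\mathcal N_\alpha=O(\alpha^{-1/s})$.

The *slices* of a set $E$ through $x$ are the $p$ sets $E\cap\{z:z_j=x_j\}$, and *area* means $d$-dimensional volume. Fix $0<\rho\le1/3$. Let $B_c$ be the closed ball with centre $c$ and radius $\rho$, and put

$$D_c(x)=\rho^2-|x-c|^2,\qquad B_c(k)=\{x\in B_c:\ (x_j-c_j)^2\le\rho^2-k^2\text{ for all }j\}.$$

The convex set $B_c(k)$ consists of the points through which all slices of $B_c$ have radius at least $k$. Let $\mathcal G=\{c\in n^{-2}\mathbb Z^p:B_c\subset Q\}$.

We build one estimator for each accuracy level $\alpha=1,\frac12,\frac14,\dots$. With $m=n/(\log n)^{p+2}$, define

$$b=\alpha^{1/s},\qquad \delta=\frac1{m\alpha^2},\qquad \kappa=(\delta/b)^{1/d},\qquad w=\tfrac14\rho^2\alpha^{1/t}, \tag{2.1}$$

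where $w=0$ if $t=0$. We use the levels with $\kappa\le\kappa_0$. The last of them, $\alpha_*$, has order $m^{-s/(2s+1)}$. The constants $\kappa_0,C_0,\dots,C_6$ are discussed in Section 3.

**Residual tests.** A *cell* is a simplex or an axis-parallel box. Fix a half of the sample, a finite family $\mathcal F\subset\mathcal A$ and a tolerance $\lambda\ge\alpha$. The test sets in $K\subset Q$ are of two types:

- (a) cells $S\subset K$ of volume at least $C_0\alpha^{-2}(\log n)/n$;
- (b) sets $S\cap\{f'-f''>4\lambda\}$, with $S\subset K$ a cell and $f',f''\in\mathcal F$, of volume at least $\Delta(\mathcal F)=C_0\alpha^{-2}\log(n\#\mathcal F)/n$.

A function $f$ *passes on $K$* if, on every test set in $K$ that contains observations, the mean of $Y_i-f(X_i)$ is at most $2\lambda$ in absolute value. Passing on a set implies passing on its subsets.

**Greedy rule.** Take finitely many pairs $(W,f)$, each consisting of a set and a function, and a target set $U$. List all the pairs, choosing at each step one whose set covers the largest volume of $U$ not yet covered. The greedy rule equals $f(x)$ for the first pair with $x\in W$, and equals zero if there is no such pair.

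**The estimator at level $\alpha$.** The first stage uses the first half of the sample, the family $\mathcal N_\alpha$ and the tolerance $C_1\alpha$. If some $f\in\mathcal N_\alpha$ passes on $Q$, set $\hat r_\alpha=f$. Otherwise consider each set of at most $2p$ points of $\mathcal G$. Select one $f\in\mathcal N_\alpha$ that passes on the convex hull of the corresponding balls, if there is one. The selected functions form a list $\mathcal F$ with $\log\#\mathcal F=O(\log n)$.

The second stage uses the second half, the list $\mathcal F$ and the tolerance $C_2\alpha$. For $\Gamma\subset\mathcal G$ put

$$K_\Gamma=\operatorname{conv}\bigcup_{c\in\Gamma}B_c(\kappa),\qquad W_\Gamma=\bigcup_{c\in\Gamma}W_c,\qquad W_c=B_c(C_3\kappa)\cap\{D_c\ge w\}. \tag{2.2}$$

Call $(\Gamma,f)$ *accepted* if $f\in\mathcal F$ passes on $K_\Gamma$. The *contested set* is

$$U=\bigcup W_\Gamma\cap W_{\Gamma'}\cap\{|f-f'|>C_4\alpha\}, \tag{2.3}$$

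where the union runs over accepted $(\Gamma,f)$ and $(\Gamma',f')$. Let $\hat r_\alpha$ be the greedy rule for the accepted pairs $(W_\Gamma,f)$ with target $U$.

**Combining the levels.** Start from $r_2=0$. For $\alpha=1,\frac12,\dots,\alpha_*$ let

$$r_\alpha(x)=\text{the point of }[\,r_{2\alpha}(x)-3C_5\alpha,\ r_{2\alpha}(x)+3C_5\alpha\,]\text{ nearest to }\hat r_\alpha(x). \tag{2.4}$$

If $t>0$, put $\tilde\alpha=m^{-t/(2t+p)}$. From a finite $\tilde\alpha$-net of $\mathcal H^t(L)$ choose a function $\tilde r$ that passes the tests (a) on $Q$, with level and tolerance $\tilde\alpha$; take $\tilde r=0$ if none does. Project $r_{\alpha_*}(x)$ onto the interval $\tilde r(x)\pm C_6\tilde\alpha$. If $t=0$, omit this step. Truncating the result to $[-L,L]$ gives the estimator $\hat r$.

### 2.3. A version for arbitrary convex regions

A simpler version uses one stage and the levels $\alpha\ge n^{-1/4}$. Test with the family $\mathcal N_\alpha$ and the tolerance $2\alpha$. Take all pairs $(K,f)$ in which $K$ is the convex hull of a subset of $Q\cap n^{-2}\mathbb Z^p$ and $f\in\mathcal N_\alpha$ passes on $K$. Apply the greedy rule with target $Q$, combine the levels by (2.4), and truncate to $[-L,L]$. Denote the result by $\check r$.

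### 2.4. Asymptotic properties

We use the following conditions.

- **(C1)** $X$ has an unknown density on $Q$ with values in $[q_0,q_1]$, where $q_0>0$.
- **(C2)** $E(e^{u\varepsilon}\mid X)\le e^{\sigma^2u^2/2}$ for all real $u$.
- **(C3)** $r\in\mathcal H^t(L)$, where $0\le t\le s$ and $s\ge1/2$.

Let $\mathcal S_\rho$ be the class of compact subsets of $[-1+\rho,1-\rho]^p$ that are unions of closed balls of radius $2\rho$. Let $\mathcal K_\rho$ be the class of convex bodies in the same cube with $C^2$ boundary and all principal curvatures in $[\rho,1/(2\rho)]$. Blaschke's rolling theorem [15] gives $\mathcal K_\rho\subset\mathcal S_\rho$. With $N$ as in (1.3), put

$$\psi_n(\mathcal K_\rho)=n^{-\frac{2s}{2s+1}}+\frac{\sqrt N}n=n^{-\frac{2s}{2s+1}}+n^{-\frac12-\frac{2t+1}{4t+p+1}},$$

$$\psi_n(\mathcal S_\rho)=n^{-\frac{2s}{2s+1}}+\frac Nn=n^{-\frac{2s}{2s+1}}+n^{-\frac{4t+2}{4t+p+1}}.$$

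Throughout, the constants in $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$, and the threshold for "large $n$", depend only on $p,s,t,L,\rho,\sigma,q_0,q_1$.

**Theorem 1.** *Assume (C1)–(C3). For large $n$, the following hold together with probability at least $1-1/n$.*

1. *For all $A\in\mathcal K_\rho$,*
$$\|\hat r-r\|_A^2\lesssim\eta(A)^2+(\log n)^{p+3}\psi_n(\mathcal K_\rho).$$
2. *For all $A\in\mathcal S_\rho$,*
$$\|\hat r-r\|_A^2\lesssim\eta(A)^2+(\log n)^{p+3}\psi_n(\mathcal S_\rho).$$
3. *On the whole cube,*
$$\sup_Q|\hat r-r|^2\lesssim\min\Big\{\eta(Q)^2+(\log n)^{p+2}n^{-\frac{2s}{2s+1}},\ (\log n)^{p+2}n^{-\frac{2t}{2t+p}}\Big\}.$$

**Theorem 2.** *Let $X$ be uniform on $Q$ and let $\varepsilon\sim N(0,\sigma^2)$, $\sigma>0$, be independent of $X$. Let $s,t$ be as in (C3). There is $\rho_0(p)>0$ such that, for $\rho\le\rho_0(p)$, for $\mathcal R\in\{\mathcal K_\rho,\mathcal S_\rho\}$ and for large $n$,*

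$$\inf_{\bar r}\ \sup_{r\in\mathcal H^t(L)}\ \sup_{A\in\mathcal R:\ \eta(A)=0}E\|\bar r-r\|_A^2\gtrsim\psi_n(\mathcal R).$$

*The infimum is over all estimators.*

**Theorem 3.** *Assume (C1), (C2), $|r|\le L$ and $s\ge1/2$. For large $n$, with probability at least $1-1/n$, every convex set $A\subset Q$ satisfies*

$$\|\check r-r\|_A^2\lesssim|A|\,\eta(A)^2+(\log n)^{(p+3)/2}n^{-1/2}.$$

These theorems have the following consequences.

(a) The estimators are bounded, so the upper bounds also hold in expectation. For small $\rho$, Theorems 1 and 2 therefore give both minimax exponents in every dimension.

(b) As $p\to\infty$, the exponent tends to $0$ for $\mathcal S_\rho$ and to $1/2$ for $\mathcal K_\rho$. In particular, no exponent larger than the $1/2$ of Theorem 3 is valid for all $p$. We do not determine the exact exponent for arbitrary convex regions at a fixed $p$ when $s>1/2$. It lies between $1/2$ and the exponent for $\mathcal K_\rho$.

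(c) The twice differentiable setting of [12,13] is $s=t=2$. There the additive exponent $4/5$ is attainable on $\mathcal S_\rho$ exactly when $p\le3$, and on $\mathcal K_\rho$ exactly when $p\le7$. Table 1 lists some values.

**Table 1.** Minimax exponents for $s=t=2$ and small $\rho$.

| $p$ | 3 | 7 | 10 | 20 | 100 |
|---|---|---|---|---|---|
| Full model | 0.571 | 0.364 | 0.286 | 0.167 | 0.038 |
| Unknown region in $\mathcal S_\rho$ | 0.800 | 0.625 | 0.526 | 0.345 | 0.092 |
| Unknown region in $\mathcal K_\rho$ | 0.800 | 0.800 | 0.763 | 0.672 | 0.546 |

## 3. Algorithm aspects

### 3.1. Selection of the constants

The constant $C_3\ge1$ depends only on $p$, and we take $\kappa_0=\rho/(2C_3)$. The constants $C_0,C_1,C_2,C_4,C_5,C_6$ are then chosen sufficiently large, in this order, at the places indicated in the Appendix. They depend on the parameters in (C1)–(C3) and on $\rho$. They do not depend on the number, position or shape of the additive regions. Adaptation to unknown smoothness is not treated here.

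### 3.2. Computation

At each level, the procedure builds a list of additive fits, tests them on convex sets, finds the contested set and covers it greedily. The searches over $\mathcal N_\alpha$ and over subsets of $\mathcal G$ are exhaustive. The estimators thus establish what is statistically attainable, and we make no claim of polynomial running time.

## 4. Theoretical framework

All results of this section are deterministic.

### 4.1. Additive functions on convex sets

**Lemma 1.** *Let $g\in\mathcal H^v(L')$ on an interval or a cube, with $v>0$, and let $0<u\le1$. In the domain take a point $x$ and a ball $W$ of radius $u/C$ within distance $Cu$ of $x$. There is $C'=C'(v,L',C,p)$ with the following property. If $|g(x)|\ge C'u^v$, then $W$ contains a ball of radius $u/C'$ on which $g$ has constant sign and $|g|\ge|g(x)|/C'$.*

**Proof.** The Taylor polynomial $P$ of $g$ at $x$ satisfies $|g-P|\lesssim u^v$ on $W$. By rescaling and the equivalence of norms on polynomials of bounded degree, both $|P(x)|$ and $u\sup_W|\nabla P|$ are $O(\sup_W|P|)$. Take a small ball in $W$ next to a maximizer of $|P|$. □

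Let $g$ be additive, and let $u_1,\dots,u_p$ be vectors such that $u_j$ has $j$th coordinate zero. Then

$$\sum_{I\subset\{1,\dots,p\}}(-1)^{\#I}g\Big(x+\sum_{j\in I}u_j\Big)=0, \tag{4.1}$$

because adding $j$ to $I$ does not change the $j$th component of $g$. This identity lets simplices control an additive function on an arbitrary convex set.

**Lemma 2.** *Let $K\subset Q$ be compact and convex, let $g$ be continuous and additive, and let $\Delta\ge1/n$. If $|S\cap\{|g|>\lambda\}|\le\Delta$ for every simplex $S\subset K$, then*

$$|K\cap\{|g|>2^p\lambda\}|\lesssim\Delta(\log n)^p.$$

**Proof.** We may assume that $K$ has interior points. From the projection of $K$ on each axis discard the two end pieces of relative length $1/n$. This removes volume $O(1/n)$. Split the rest of each projection into $O(\log n)$ intervals $J$ of length at most $\mu/(2p)$, where $\mu$ is the distance from the midpoint of $J$ to the nearer end of the projection. It suffices to prove the bound $O(\Delta)$ within each product $J_1\times\dots\times J_p$.

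Fix $j$. Temporarily put the origin at the centroid of the slice of $K$ over the midpoint of $J_j$, and let $K_j=K\cap\{|x_j|\le\mu\}$.

Join $x\in K_j$ to a point of $K_j$ whose $j$th coordinate is $\pm\mu$, with sign opposite to that of $x_j$. The segment meets the central slice at a point $x'$ in which $x$ has weight at least $1/2$. By the centroid inequality [15], this slice also contains $-x'/d$. Thus $0$ is a convex combination of points of $K_j$ in which $x$ has weight at least $1/(2p)$. Hence

$$-K_j/(2p)\subset K_j. \tag{4.2}$$

By (4.2) and a volume packing argument, there is $V\subset K_j$ with $\#V=O(1)$ and $K_j\subset V+K_j/(4p)$. Comparison of support functions gives $(1-\frac1{4p})K_j\subset P_j:=\operatorname{conv}V$.

Choose $v\in K_j$ with $v_j=\mu$, and set $Z_j(x)=x_jv/\mu$. If $x_j\in J_j$, then $Z_j(x)\in K_j/2$ by (4.2). Therefore

$$(1-\tau)x+\tau Z_j(x)\in P_j\qquad\text{for }x\in K,\ x_j\in J_j,\ \tfrac1{2p}\le\tau\le1. \tag{4.3}$$

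Return to the original coordinates. Each $Z_j$ is affine and preserves the $j$th coordinate. For $\tau\in[\frac1{2p},\frac1p]$ and $I\ne\emptyset$ put

$$\Phi_I(x)=x+\tau\sum_{j\in I}(Z_j(x)-x).$$

This is the average over $j\in I$ of the points (4.3) with parameter $\tau\#I$. So $\Phi_I$ maps $K\cap\prod J_j$ into $P=\operatorname{conv}\bigcup P_j$, which is a union of $O(1)$ simplices in $K$.

The Jacobian of $\Phi_I$ has the form $\prod_{i\le p}(1+\tau\zeta_{I,i})$, with complex numbers $\zeta_{I,i}$ not depending on $\tau$. Factors with $|\zeta_{I,i}|\le1$ have modulus at least $1/2$. Choose $\tau$ at distance $\gtrsim1$ from all the numbers $-1/\zeta_{I,i}$ with $|\zeta_{I,i}|>1$; there are at most $p2^p$ of them. Then every Jacobian has modulus $\gtrsim1$.

By (4.1), $|g(x)|>2^p\lambda$ forces $|g(\Phi_I(x))|>\lambda$ for some $I\ne\emptyset$. The volume in question is thus at most $\sum_I|\Phi_I^{-1}(P\cap\{|g|>\lambda\})|\lesssim\Delta$. □

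**Lemma 3.** *Let $E\subset Q$ be compact and convex and contain a ball of radius $\rho/4$. Suppose that all slices of $E$ through $x\in E$ have area at least $\varsigma>0$. Let $g\in\mathcal A-\mathcal A$, $0<b\le1$ and $\lambda\ge b^s$. There is a constant $C$ such that $|g(x)|\ge C\lambda$ implies $|E\cap\{|g|>\lambda\}|\gtrsim b\varsigma$.*

**Proof.** By Lemma 1, the set $x+\frac b2(E-x)$ contains a ball of radius $\asymp b$ on which $|g|>2^p\lambda$. Let $\xi$ be uniform on this ball and $\zeta_j$ uniform on the $j$th slice, all independent. By convexity,

$$\xi_I=\xi+\frac1{2p}\sum_{j\in I}(\zeta_j-x)\in E.$$

By (4.1), $|g(\xi_I)|>\lambda$ for some $I\ne\emptyset$.

The $j$th coordinate of $\xi+(\zeta_j-x)/(2p)$ has density $O(1/b)$. Given $\xi$, its other coordinates have density $O(1/\varsigma)$. Adding independent vectors preserves a density bound, so each $\xi_I$ with $I\ne\emptyset$ has density $O(1/(b\varsigma))$. A union bound over $I$ completes the proof. □

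### 4.2. Families of balls

**Lemma 4.** *Let $x\in B_c(h)$ with $h>0$, and suppose that $D_{c^*}(x)\ge\max\{D_c(x),\,h|c-c^*|\}$. Then each slice of $B_c\cap B_{c^*}$ through $x$ has area at least*

$$C(p)^{-1}\,h\max\{h,D_c(x)^{1/2}\}^{d-1}.$$

**Proof.** We have

$$D_{c^*}(x+v)=D_c(x+v)+D_{c^*}(x)-D_c(x)+2\langle v,c^*-c\rangle.$$

So $x+v$ lies in both balls whenever

$$D_c(x+v)\ge D_c(x)/2\qquad\text{and}\qquad|\langle v,c^*-c\rangle|\le h|c^*-c|/4. \tag{4.4}$$

Let the slice of $B_c$ have radius $R\ge h$, and contract it about $x$ by the ratio $h/(8R)$. The resulting disc has radius $h/8$. It satisfies (4.4) because $D_c$ is concave and $|v|\le h/4$. This gives area $\gtrsim h^d$.

If $D_c(x)\ge h^2$, consider the vectors $v$ parallel to the slice that satisfy $|v|^2\le D_c(x)/2$ and the second condition of (4.4). They form a symmetric set of area $\gtrsim hD_c(x)^{(d-1)/2}$. At least half of this set has $\langle v,c-x\rangle\ge0$, and there the first condition holds too. □

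For a compact set $\Gamma$ of centres write $D_\Gamma=\max_{c\in\Gamma}D_c$.

**Lemma 5.** *Let $\Gamma,\Gamma'$ be compact sets of diameter at most $\rho/100$.*

1. *For $h>0$, the set*
$$Z_\Gamma(h)=\{x:\ x\in B_c\cap B_{c'}\text{ and }D_\Gamma(x)\le h^2+h|c-c'|\text{ for some }c,c'\in\Gamma\}$$
*has volume $O(h^2)$. In particular, $|\{0\le D_\Gamma\le h^2\}|=O(h^2)$.*
2. *For $0<\ell\le1$ there are $O(\ell^{-d})$ pairs in $\Gamma\times\Gamma'$ with the following property. Whenever $D_\Gamma(x)$ and $D_{\Gamma'}(x)$ are both at least $12\ell^2$, one of these pairs $(c,c')$ has $D_c(x)\ge\ell^2$ and $D_{c'}(x)\ge\ell^2$.*

*The same statements hold for balls of radius $2\rho$.*

**Proof.** Fix $o\in\Gamma$ and $o'\in\Gamma'$; for part (1) take $\Gamma'=\Gamma$. The relevant points $x$ lie within $1.01\rho$ of both $o$ and $o'$. Any two lines make an angle of at most $\pi/4$ with one of their bisectors. Hence there is a direction $e$, from a fixed finite set, such that the projections of $x-o$ and $x-o'$ on $e^\perp$ have length at most $0.75\rho$. It suffices to treat one $e$.

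Write $x=(y,z)$ and $c=(y_c,z_c)$, with $z$ the coordinate along $e$. Let $G=\{y:|y-y_o|\le0.75\rho\}$. Consider the half-space $z\ge z_o$; the other one is handled by reflection. Put

$$R_c(y)=(\rho^2-|y-y_c|^2)^{1/2},\qquad\phi_c=z_c+R_c,\qquad\phi=\max_{c\in\Gamma}\phi_c.$$

Then

$$D_c(x)=(\phi_c(y)-z)(R_c(y)+z-z_c), \tag{4.5}$$

and the second factor lies in $[\rho/2,3\rho]$. On a fixed neighbourhood of $G$, the gradients and Hessians of all $\phi_c$ are bounded in norm by a constant $K$.

(1) We may assume that $h$ is small. Let $x\in Z_\Gamma(h)$, with centres $c,c'$. Put $u=\phi(y)-z\ge0$ and $\theta=|\nabla\phi_c(y)-\nabla\phi_{c'}(y)|$.

The map $v\mapsto v/(\rho^2-|v|^2)^{1/2}$ has a Lipschitz inverse, so $|y_c-y_{c'}|\lesssim\theta$. Also $\phi_c(y)$ and $\phi_{c'}(y)$ lie in $[z,z+u]$. Hence $|c-c'|\lesssim\theta+u$, and (4.5) gives $u\le K'(h^2+h\theta)$ for a constant $K'$.

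Let $H=3K'\sqrt d\,h$, let $e_1,\dots,e_d$ be an orthonormal basis of $e^\perp$, and set

$$\Omega_i(y)=\phi(y+He_i)+\phi(y-He_i)-2\phi(y)+KH^2\ge0.$$

Choose $i$ with $|\partial_i\phi_c(y)-\partial_i\phi_{c'}(y)|\ge\theta/\sqrt d$. Bound $\phi$ from below by $\phi_c$ on one side of $y$ and by $\phi_{c'}$ on the other. This yields

$$\Omega_i(y)\ge3K'h\theta-2u\ge u-3K'h^2.$$

So the part of $Z_\Gamma(h)$ above $y$ has length at most $3K'h^2+\sum_i\Omega_i(y)$.

Along a chord of $G$ parallel to $e_i$, the integral of the second difference telescopes. What remains is two integrals of a first difference over intervals of length $H$, and these are $O(H^2)$ because $\phi$ is Lipschitz. Thus $\int_G\Omega_i\lesssim h^2$, which proves (1).

(2) Define $G'$, $\phi'_{c'}$ and $\phi'$ from $\Gamma'$ in the same way, treating its two half-spaces separately. For $y\in G\cap G'$ choose maximizers $c(y)$ and $c'(y)$. The convex function

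$$\chi_y=\phi_{c(y)}+\phi'_{c'(y)}+K|\cdot|^2$$

lies below $\chi=\phi+\phi'+K|\cdot|^2$ and touches it at $y$. Put $\xi(y)=\nabla\chi_y(y)$.

Select $O(\ell^{-d})$ points $y_0$ such that the vectors $y_0+\xi(y_0)$ form an $\ell$-net of the bounded set $\{y+\xi(y)\}$. For the net point attached to $y$, convexity gives

$$\chi(y)-\chi_{y_0}(y)\le\langle\xi(y)-\xi(y_0),\,y-y_0\rangle\le\ell^2/4.$$

Thus $\phi-\phi_{c(y_0)}$ and $\phi'-\phi'_{c'(y_0)}$ are both at most $\ell^2/4$ at $y$.

If $D_\Gamma(x)\ge12\ell^2$, then (4.5) gives $\phi(y)-z\ge4\ell^2/\rho$. Hence $\phi_{c(y_0)}(y)-z\ge2\ell^2/\rho$, and $D_{c(y_0)}(x)\ge\ell^2$. The same applies to $c'(y_0)$. □

### 4.3. The greedy rule

**Lemma 6.** *Suppose that any two of the given pairs satisfy $|W\cap W'\cap\{|f-f'|>\Lambda\}|\le\delta$. Let $g$ be the greedy rule with target $U$. Then every given pair satisfies*

$$|W\cap U\cap\{|g-f|>\Lambda\}|\le2\sqrt{\delta|U|}.$$

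**Proof.** The first $k$ pairs contribute at most $k\delta$ to this volume. The volumes newly covered at successive steps are nonincreasing and sum to at most $|U|$. By the greedy choice, the part of $W\cap U$ still uncovered after $k$ steps therefore has volume at most $|U|/(k+1)$. Take $k=\lfloor(|U|/\delta)^{1/2}\rfloor$. □

## Appendix. Proofs

### Proof of Theorem 1

**Part 1: the good event.** Cells form a VC class. On $2n$ points, the test sets (a) therefore have $n^{O(1)}$ traces, and the test sets (b) have $n^{O(1)}(\#\mathcal F)^2$ traces.

We use the relative Vapnik–Chervonenkis inequalities [2, Theorem 5.1] in the following form. For a class with at most $\mathsf S$ such traces, with probability at least $1-n^{-2}$, every member of probability at least $C\log(n\mathsf S)/n$ has empirical measure within a factor 2 of its probability.

Given the design, the mean of $k$ errors exceeds $\alpha$ in absolute value with probability at most $2e^{-k\alpha^2/(2\sigma^2)}$. Take a union bound over the traces and the $O(\log n)$ levels, including $\tilde\alpha$. In the second stage, condition on the first half of the sample. For large $C_0$ we obtain an event of probability at least $1-1/n$ on which:

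- every test set contains observations, and its mean error is at most its level in absolute value;
- every cell $S\subset Q$ with $|S|\ge C_0(\log n)/n$ contains $\asymp n|S|$ observations of each half.

From now on we work on this event. Three facts follow directly.

- **(T1)** If $|r-f|\le\lambda$ on $K$, then $f$ passes on $K$.
- **(T2)** If $f,f'$ pass on a cell of type (a), the sample mean of $f-f'$ on it is at most $4\lambda$ in absolute value.
- **(T3)** If $f,f'\in\mathcal F$ pass on a cell $S$, then $|S\cap\{|f-f'|>4\lambda\}|\le2\Delta(\mathcal F)$.

For (T3), note that otherwise one of the sets $S\cap\{\pm(f-f')>4\lambda\}$ would be a test set on which the two mean residuals differ by more than $4\lambda$.

**Part 2: the first stage.** Put $\rho'=(\rho^2-\kappa^2)^{1/2}$. We claim that

$$f,f'\in\mathcal N_\alpha\text{ both pass on a ball }B_c\subset Q\quad\Longrightarrow\quad|f-f'|\lesssim\alpha\text{ on }c+[-\rho',\rho']^p. \tag{A.1}$$

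We also claim that $|f-f'|\lesssim\alpha$ on $Q$ if both pass on $Q$.

Let $g=f-f'$. Let $R=\prod I_j$ be the axis-parallel cube inscribed in $B_c$, or $R=Q$ for the second claim. Since $\kappa\le1$, we have $\Delta(\mathcal N_\alpha)=o(1)$ uniformly over the levels. By (T3), $|g|\le4C_1\alpha$ on $R$ outside a set of volume $o(1)$.

By Fubini's theorem there is $z\in R$ such that this bound holds at $z$, and also outside length $o(1)$ on each axis-parallel chord through $z$. Write $g(x)=g(z)+\sum g_j(x_j)$ with $g_j(z_j)=0$. Cut each $I_j$ into $\lceil1/b\rceil$ equal pieces. By Lemma 1, $\sup|g_j|\lesssim\alpha$ on all pieces except a proportion $o(1)$.

Let $M=\max_j\sup_{I_j}|g_j|$, attained for $j=1$, say. Unless $M\lesssim\alpha$ already, Lemma 1 gives an interval $J\subset I_1$ of length $\asymp b$ on which $g_1$ has constant sign and $|g_1|\gtrsim M$. The box $T=J\times I_2\times\dots\times I_p$ is a test set, because $b\ge\delta$.

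Since $s\ge1/2$, we have $b^2\ge b\alpha^2\ge1/m$. So the counts of Part 1 apply to the boxes obtained from $T$ by restricting one further coordinate to a piece. Hence only a proportion $o(1)$ of the observations in $T$ have some coordinate $j\ge2$ in an exceptional piece. Now (T2) gives $M\lesssim\alpha+o(M)$, so $M\lesssim\alpha$. This proves the second claim.

For (A.1), note that $B_c$ contains the tube

$$\{x:\ |x_j-c_j|\le\rho',\ |x_i-c_i|\le\kappa/\sqrt p\text{ for }i\ne j\},$$

on which $g=g_j+O(\alpha)$. If $|g_j|$ exceeded a large multiple of $\alpha$ there, Lemma 1 would give a sub-box of volume $\asymp b\kappa^d=\delta$ contradicting (T2). This proves (A.1).

Now let $A\in\mathcal S_\rho$ with $\eta(A)\le\alpha$, and let $A^+\subset Q$ be its closed $(w/\rho)$-neighbourhood. Take $a\in\mathcal A$ with $|r-a|\le\alpha$ on $A$. If $t>0$, each point of $A^+$ lies within $O(\alpha^{1/t})$ of a ball in $A$ of radius $\asymp\alpha^{1/t}$. Lemma 1, applied to $r-a$, then gives $|r-a|\lesssim\alpha$ on $A^+$. If $t=0$, then $A^+=A$. So for large $C_1$ some $a'\in\mathcal N_\alpha$ satisfies $|r-a'|\le C_1\alpha$ on $A^+$, and it passes there by (T1).

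Suppose that the list $\mathcal F$ is built. For large $C_2$ and nonempty $\Gamma\subset\mathcal G$,

$$\operatorname{conv}\bigcup_{c\in\Gamma}B_c\subset A^+\quad\Longrightarrow\quad\text{some }f\in\mathcal F\text{ has }|f-r|\le C_2\alpha\text{ on }K_\Gamma. \tag{A.2}$$

To see this, let $\Gamma_0\subset\Gamma$ consist of a minimizer and a maximizer of each coordinate. Since $a'$ passes on $A^+$, some $f$ was selected for $\Gamma_0$. By (A.1), $|f-a'|\lesssim\alpha$ on $c+[-\rho',\rho']^p$ for every $c\in\operatorname{conv}\Gamma_0$. Chaining $O(1)$ overlapping intervals shows that the $j$th component of $f-a'$ has oscillation $O(\alpha)$ on $[\min_\Gamma c_j-\rho',\max_\Gamma c_j+\rho']$. The product of these intervals contains $K_\Gamma$, and (A.2) follows.

By (T1), the pair $(\Gamma,f)$ in (A.2) is accepted.

**Part 3: the contested set.** Put

$$\ell_0=m^{-1/(4t+p+1)},\qquad\alpha_0=\ell_0^{2t},\qquad N_1=m^{1/(2s+1)},\qquad N_2=\ell_0^{-d}.$$

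Then $\delta=\ell_0^{d+2}(\alpha_0/\alpha)^2$. We prove that

$$|U|\lesssim\delta(N_1+N_2). \tag{A.3}$$

Let $\Lambda=2^{p+2}C_2\alpha$. By (T3), Lemma 2 and $\log\#\mathcal F=O(\log n)$, any two accepted pairs satisfy

$$|K_\Gamma\cap K_{\Gamma'}\cap\{|f-f'|>\Lambda\}|=O(\delta/\log n). \tag{A.4}$$

If $(\Gamma,f)$ is accepted, so is $(\{c\},f)$ for each $c\in\Gamma$. We write such a pair as $(c,f)$.

We first turn (A.4) into a pointwise bound. Let $(c,f)$ and $(c^*,f^*)$ be accepted, with $|c-c^*|\le\rho/100$. Suppose that every slice of $B_c\cap B_{c^*}$ through $x\in B_c\cap B_{c^*}$ has at least the area of a disc of radius $2\kappa$. Then, for a constant $C'$,

$$|f(x)-f^*(x)|\le C'\alpha. \tag{A.5}$$

Indeed, let $E=x+\frac12(B_c\cap B_{c^*}-x)$. A slice of $B_c\cap B_{c^*}$ through any point of $E$ contains a half-size copy of the parallel slice through $x$. Hence $E\subset B_c(\kappa)\cap B_{c^*}(\kappa)$. If (A.5) failed, Lemma 3 would give $|E\cap\{|f-f^*|>\Lambda\}|\gtrsim b\kappa^d=\delta$, contradicting (A.4).

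Set $C_4=4C'+2^{p+2}C_2$ and $k=C_3\kappa$. We distinguish two cases and choose scales $h\le k\le\ell$ in each.

- *Case I: $t>0$ and $\alpha\ge C\alpha_0$, with $C$ a large constant.* Here $b\ge\alpha^{1/t}\ge\ell_0^2$, so $\kappa\le\ell_0$ and $w\ge12k^2$. Take $\ell=(w/12)^{1/2}$ and $h=k^d\ell^{1-d}$.
- *Case II: all other levels.* Here $\alpha\lesssim\alpha_0$. Take $h=k$ and $\ell=\max\{k,\delta^{1/(d+2)}\}$.

Split the accepted centres into $O(1)$ groups of diameter at most $\rho/100$. Let $Z$ be the union of the sets $Z_\Gamma(h)$ over these groups. By Lemma 5, $|Z|\lesssim h^2$.

Call an accepted pair $(c,f)$ *reliable at $x$* if $x\in W_c$ or $D_c(x)\ge\ell^2$. In both cases reliability implies

$$x\in B_c(h)\qquad\text{and}\qquad h\max\{h,D_c(x)^{1/2}\}^{d-1}\ge k^d.$$

Let $x\notin Z$, and let $c^*$ maximize $D_\cdot(x)$ in the group of $c$. Then $D_{c^*}(x)>h|c-c^*|$, so Lemma 4 applies. For $C_3$ large, depending only on $p$, it supplies the slices required for (A.5). Comparing with one fixed accepted pair $(c^*,f^*)$, we conclude that any two reliable pairs from one group differ at $x$ by at most $2C'\alpha$.

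Fix one accepted function $f_c$ for each accepted centre $c$. Let $x\in U\setminus Z$. Two pairs that are reliable at $x$, from groups $\Gamma$ and $\Gamma'$, differ there by more than $C_4\alpha$.

The possibility $\min\{D_\Gamma(x),D_{\Gamma'}(x)\}<12\ell^2$ is excluded in Case I. In Case II it accounts for volume $O(\ell^2)$, by Lemma 5(1).

Otherwise one of the $O(\ell^{-d})$ pairs $(c,c')$ of Lemma 5(2) makes both $(c,f_c)$ and $(c',f_{c'})$ reliable at $x$. Then $|f_c(x)-f_{c'}(x)|>\Lambda$ and $x\in B_c(\kappa)\cap B_{c'}(\kappa)$. By (A.4), such points have total volume $O(\ell^{-d}\delta)$. Therefore

$$|U|\lesssim h^2+\ell^{-d}\delta+\ell^2\,\mathbf 1\{\text{Case II}\}.$$

In Case I we have $\ell\gtrsim\ell_0$ and $\ell^2\le b$. Hence

$$h^2\le k^d\ell^{2-d}\lesssim(\delta/b)\,\ell^{2-d}\le\delta\ell^{-d},$$

and $|U|\lesssim\delta N_2$.

In Case II we have $|U|\lesssim\kappa^2+\delta^{2/(d+2)}$. The second term is $O(\delta N_2)$ because $\delta\gtrsim\ell_0^{d+2}$. For fixed $n$, the ratio $\kappa^2/\delta$ is a constant times a power of $\alpha$. At $\alpha=\alpha_0$ we have $b\ge\ell_0^2$, so $\kappa\le\ell_0$ and the ratio is at most $N_2$. At $\alpha=\alpha_*$ the ratio is $\asymp N_1$. By monotonicity,

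$$\kappa^2\lesssim\delta(N_1+N_2)\qquad\text{in Case II}. \tag{A.6}$$

This proves (A.3).

**Part 4: the error at one level.** Let $A\in\mathcal S_\rho$ with $\eta(A)\le\alpha$, and put $\Gamma_A=\{c\in\mathcal G:B_c\subset A^+\}$. We first bound $|A\setminus W_{\Gamma_A}|$.

Let $A_0$ be the compact set of centres of the balls of radius $2\rho$ contained in $A$. Splitting $A_0$ into $O(1)$ groups and applying Lemma 5(1) gives

$$|\{x:\ 2\rho-u\le\operatorname{dist}(x,A_0)\le2\rho\}|\lesssim u\qquad(u>0). \tag{A.7}$$

For $x\in A$ let $o$ be a nearest point of $A_0$. Put $v=w/\rho$, and let $c$ be a point of $n^{-2}\mathbb Z^p$ nearest to $x-\frac{\rho-v}{2\rho}(x-o)$. By (A.7), outside a set of volume $O(n^{-2})$ we have $|x-c|\le\rho-v$ and $|c-o|\le\rho+v$. Then $c\in\Gamma_A$ and $D_c(x)\ge w$.

In Case I this already gives $x\in W_c$. In Case II, since $\kappa\ge1/n$, the relation $x\notin W_c$ forces

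$$|x_j-o_j|\ge2\rho-O(\kappa^2)\qquad\text{for some }j. \tag{A.8}$$

By (A.6) and (A.7), $|A\setminus W_{\Gamma_A}|\lesssim\delta(N_1+N_2)$ in both cases.

If $A\in\mathcal K_\rho$, more is true. The set $A_0$ is convex, and $\nu=(x-o)/|x-o|$ is the outer normal of $A$ at $o+2\rho\nu$. Under (A.8), $x$ lies within $O(\kappa^2)$ of this boundary point, and $\nu$ lies within $O(\kappa)$ of a signed coordinate vector. The lower bound on curvature makes the inverse Gauss map Lipschitz. So $x$ lies within $O(\kappa)$ of one of $2p$ points, and

$$|A\setminus W_{\Gamma_A}|\lesssim n^{-2}+\kappa^p\lesssim\kappa^d=\delta/b\lesssim\delta N_1.$$

Let $F_\alpha=\{|\hat r_\alpha-r|>C_5\alpha\}$, with $C_5\ge\max\{L,C_2+C_4\}$ large. If the first stage returned a global fit, (A.1) compares it with $a'$ and shows that $F_\alpha$ misses $W_{\Gamma_A}$. Otherwise (A.2), applied to single centres, shows that $F_\alpha\cap W_{\Gamma_A}\subset U$.

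If $A$ is convex, so is $A^+$, and (A.2) applies to the whole of $\Gamma_A$. Then (A.4) and Lemma 6 give $|F_\alpha\cap W_{\Gamma_A}|\le2\sqrt{\delta|U|}$. Together with (A.3), we obtain for $\alpha\ge\eta(A)$

$$\alpha^2|A\cap F_\alpha|\lesssim\begin{cases}(N_1+\sqrt{N_2})/m,&A\in\mathcal K_\rho,\\(N_1+N_2)/m,&A\in\mathcal S_\rho.\end{cases} \tag{A.9}$$

**Part 5: combining the levels.** As long as $x$ has belonged to no $F_\alpha$, the recursion (2.4) gives $r_\alpha(x)=\hat r_\alpha(x)$. If $\alpha$ is the first level with $x\in F_\alpha$, then

$$|r_{\alpha_*}(x)-r(x)|\le2C_5\alpha+3C_5(\alpha+\alpha/2+\cdots)=8C_5\alpha.$$

Consequently

$$\|r_{\alpha_*}-r\|_A^2\lesssim|A|\,(\eta(A)^2+\alpha_*^2)+\sum_{\alpha\ge\eta(A)}\alpha^2|A\cap F_\alpha|. \tag{A.10}$$

There are $O(\log n)$ levels, so (A.9) yields assertions (1) and (2) for $r_{\alpha_*}$.

If $\alpha\ge\eta(Q)$, some member of $\mathcal N_\alpha$ is within $2\alpha$ of $r$ on $Q$ and passes there. The first stage then returns a global fit, and Part 2 gives $F_\alpha=\emptyset$. Hence $\sup_Q|r_{\alpha_*}-r|\lesssim\eta(Q)+\alpha_*$.

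Finally let $t>0$. By (T1) a passing $\tilde r$ exists, and the sample mean of $\tilde r-r$ is at most $3\tilde\alpha$ in absolute value on each test cell. Cubes of side $\asymp\tilde\alpha^{1/t}$ have volume $\asymp1/(m\tilde\alpha^2)$, so they are test cells. Lemma 1 therefore gives $|\tilde r-r|\le C_6\tilde\alpha$ for large $C_6$.

Thus the projection and the truncation are both onto intervals that contain $r(x)$. They do not increase the error, and they leave it at most $2C_6\tilde\alpha$. For $t=0$, the second bound in (3) follows from truncation. □

### Proof of Theorem 2

For the term $n^{-2s/(2s+1)}$, take a fixed ball $A$ and functions of $x_1$ alone. This is the classical univariate lower bound [16,21].

For the other term we work in a bounded part of $\mathbb R^p$, with coordinates $(y,z)\in\mathbb R^d\times\mathbb R$. At the end, a contraction by a factor depending only on $p$ places all regions in $[-\frac12,\frac12]^p$. This changes only constants.

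**Part 1: convex and concave graphs that touch pairwise.** Let $\Phi$ be a smooth 1-periodic function such that $\Phi(u)=-2u^2$ for $|u|\le\frac14$, and $-2u^2\le\Phi(u)\le-\frac18$ for $\frac14\le|u|\le\frac12$. For $0\le\tau\le\tau_0=1/(8\pi)$ put

$$P_\tau(u)=-2\tau^2-\frac{2\tau}\pi\sin2\pi(u-\tau).$$

Then $|P_\tau''|\le1$ and $P_\tau\ge-\frac18$. With $v=u-\tau$,

$$P_\tau(u)+2u^2=2v^2+4\tau\Big(v-\frac{\sin2\pi v}{2\pi}\Big)\ge(2-4\pi\tau)v^2\ge0.$$

So $P_\tau\ge\Phi$, with equality on $\tau+\mathbb Z$.

Choose an integer $M$ with $\ell:=M^{-2}\asymp n^{-1/(4t+p+1)}$. Then $M^{2d}\asymp N$. For $i,j\in\{1,\dots,M\}^d$ define

$$\phi(y)=|y|^2+M^{-2}\sum_{k=1}^d\Phi(My_k),\qquad u_i(y)=|y|^2+M^{-2}\sum_{k=1}^dP_{\tau_0i_k/M}(My_k),$$

$$v_j(y)=|y|^2-2|y-j/M|^2,\qquad y_{ij}=j/M+\tau_0i/M^2.$$

We have $v_j\le\phi\le u_i$ everywhere, with equality at $y_{ij}$. The Hessian of $u_i$ has eigenvalues in $[1,3]$, and that of $v_j$ is $-2$ times the identity. The $M^{2d}$ points $y_{ij}$ lie in $[0,2]^d$ and are $\tau_0\ell$-separated.

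**Part 2: the hypotheses.** Let $\chi:\mathbb R^d\to[0,1]$ be smooth, equal to 1 near the origin, and supported in $\{|y|<\tau_0/2\}$. For signs $\omega=(\omega_{ij})$ put

$$\beta_\omega(y)=4h\sum_{i,j}\omega_{ij}\,\chi\big((y-y_{ij})/\ell\big),\qquad h=\gamma\ell^2.$$

Here $\gamma=\gamma(p)\le1/5$ is so small that the Hessian of $\beta_\omega$ has norm at most $1/2$.

Let $G$ be smooth, equal to $1$ on $[1,\infty)$ and to $-1$ on $(-\infty,-1]$. Define

$$r_\omega(y,z)=\gamma'h^t\,G\Big(\frac{z-\phi(y)-\beta_\omega(y)}h\Big).$$

On bounded sets, $\phi+\beta_\omega$ has bounded gradient, and its derivatives of order $k\ge2$ are $O(\ell^{2-k})$. So the derivatives of $r_\omega$ of order $k$ are $O(\gamma'h^{t-k})$. For a small constant $\gamma'$ this gives $r_\omega\in\mathcal H^t(L)$.

With $z_0=10p$, consider the regions

$$A_i^\omega=\{z\ge u_i(y)+\beta_\omega(y)+h+(z-z_0)_+^3\},$$

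$$B_j^\omega=\{z\le v_j(y)+\beta_\omega(y)-h-(-z-z_0)_+^3\}.$$

The function $r_\omega$ equals $\gamma'h^t$ on every $A_i^\omega$ and $-\gamma'h^t$ on every $B_j^\omega$. Hence $\eta=0$ on each of these regions, and also on $A^\omega=\bigcup_iA_i^\omega$ and $B^\omega=\bigcup_jB_j^\omega$.

We check the curvatures of $A_i^\omega$; the sets $B_j^\omega$ are treated in the same way. Write $A_i^\omega=\{F\le0\}$ with $F=u_i+\beta_\omega+h+(z-z_0)_+^3-z$. These sets are uniformly bounded. The function $F$ is convex and $C^2$, with uniformly bounded first and second derivatives on them. Since $F(y_{ij},z_0)\le-1$, convexity gives $|\nabla F|\asymp1$ on the boundary.

On a tangent vector $(\xi,\zeta)$, the Hessian form of $F$ is at least $\frac12|\xi|^2+6(z-z_0)_+\zeta^2$. If $z-z_0\ge\frac13$, this is $\gtrsim|\xi|^2+\zeta^2$. Otherwise $|\partial_zF|\ge\frac23$, so $|\zeta|\lesssim|\xi|$ and the same bound holds.

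The curvatures thus lie between two positive constants depending only on $p$. After contraction, and for $\rho\le\rho_0(p)$, all $A_i^\omega$ and $B_j^\omega$ belong to $\mathcal K_\rho$, while $A^\omega$ and $B^\omega$ belong to $\mathcal S_\rho$.

**Part 3: the risk.** Let

$$T_{ij}=\{(y,z):\ |y-y_{ij}|\le\gamma''\ell,\ |z-\phi(y)|\le h\}.$$

For a small constant $\gamma''$ these sets are disjoint, and on $T_{ij}$ we have $\beta_\omega=4h\omega_{ij}$ and $u_i-v_j\le h$. Consequently $T_{ij}\subset A_i^\omega$ if $\omega_{ij}=-1$, and $T_{ij}\subset B_j^\omega$ if $\omega_{ij}=1$. In particular $r_\omega=-\gamma'h^t\omega_{ij}$ on $T_{ij}$, a set of volume $\asymp\ell^{p+1}$.

Changing one sign alters $r_\omega$ by $O(h^t)$ on a set of volume $O(\ell^{p+1})$. The Kullback–Leibler divergence between the two sample laws is therefore $O(n\ell^{4t+p+1})=O(1)$. By Assouad's lemma [21, Theorem 2.12], every estimator $\bar r$ admits an $\omega$ with

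$$\sum_{i,j}E_\omega\|\bar r-r_\omega\|_{T_{ij}}^2\gtrsim M^{2d}\ell^{4t+p+1}\asymp N/n.$$

The sets $T_{ij}$ are covered by the two regions $A^\omega$ and $B^\omega$, so one of these has risk $\gtrsim N/n$. They are also covered by the $2M^d\asymp\sqrt N$ convex regions $A_i^\omega$ and $B_j^\omega$, so one of those has risk $\gtrsim\sqrt N/n$. □

### Proof of Theorem 3

Part 1 of the proof of Theorem 1 applies without change. Since $s\ge1/2$, we have $\Delta(\mathcal N_\alpha)\lesssim\alpha^{-4}(\log n)/n$. By (T3) and Lemma 2, any two passing pairs satisfy

$$|K\cap K'\cap\{|f-f'|>2^{p+3}\alpha\}|\lesssim\alpha^{-4}(\log n)^{p+1}/n.$$

Let $A$ be convex with $\eta(A)\le\alpha$, and let $K$ be the convex hull of its grid points. Then $K$ contains all points of $A$ at distance more than $\sqrt p\,n^{-2}$ from the boundary, so $|A\setminus K|=O(n^{-2})$. Some $f\in\mathcal N_\alpha$ satisfies $|f-r|\le2\alpha$ on $K$, and it passes there by (T1).

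Define $F_\alpha$ as before, for the present level estimator, with $C_5\ge\max\{L,2^{p+3}+2\}$. Lemma 6 with $U=Q$ gives

$$\alpha^2|A\cap F_\alpha|\lesssim(\log n)^{(p+1)/2}n^{-1/2}.$$

Insert this into (A.10), where now $\alpha_*^2\asymp n^{-1/2}$, and sum over the $O(\log n)$ levels. □
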